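# A Short Proof Of The Scaling Law For Learned Subspace Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoiser learned from pairs of clean and noisy signals improves with more training examples until it approaches an error floor. Klug and Heckel made this precise with a high-probability risk bound for a linear denoiser trained by early stopped gradient descent. Their proof combines perturbation theory for singular subspaces with several results from random matrix theory. In this work, we prove their theorem in about a page from a scalar Chernoff bound. The argument also gives a stronger statement. For signal dimension $d$, ambient dimension $n$, noise variance $\sigma_z^2$, and any number $N\ge d$ of examples, the risk exceeds the optimal risk by at most a constant times $(d+n\min\{\sigma_z^2,\sigma_z^4\})/N$.

## 1 Introduction

Training data for image reconstruction can be costly, so it is useful to know when additional examples stop helping. Klug and Heckel [KH23] observed that the gains of deep networks become small at moderate training set sizes. Their main theorem [KH23, Thm. 2] explains this in a linear model: for signals from an unknown subspace, the risk of early stopped gradient descent is at most a multiple of the optimal risk plus terms that decay with the training set size.

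However, the proof of this theorem is long. It expresses the iterates through the singular value decomposition of the noisy data and splits the risk into blocks. Controlling the blocks takes three subspace perturbation bounds based on the sin-theta theorem, four bounds based on the matrix Bernstein inequality, and further results on singular values of Gaussian matrices and on covariance estimation.

In this work, we show that none of these tools is needed. Like Klug and Heckel, we stop after the first step. With a suitable stepsize, the first iterate is a sample mean whose expectation is the optimal estimator. Its excess risk is therefore an average of squared errors of $d$ vector-valued sample means, each of which is controlled by two sums of squared Gaussians. We make two contributions:

- **An elementary proof.** We prove [KH23, Thm. 2] in its full parameter range and with its stated probability. The only concentration inequality we use is a scalar tail bound, which we derive in a few lines.
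- **A bound that converges to the error floor.** The same proof replaces the factor $8+2\xi$ in front of the optimal risk by $1$. It also removes the logarithmic factors, the term of order $N^{-1/2}$, and both upper limits on $N$.

## 2 Related work

**Risk bounds for learned linear denoisers.** The model and the idea of taking a single large step are from [KH23], which contains the only earlier proof of the theorem that we know of. Klug, Atik, and Heckel [KAH23] obtain a $1/N$ rate for one pass of the stochastic gradient method. Their bound concerns a different algorithm, holds in expectation, and has a prefactor that diverges as the noise variance tends to zero. Kausik et al. [KSS23] and Ghane et al. [GAH26] derive high-dimensional asymptotics for least-squares denoisers without early stopping.

**Concentration of sample covariances.** The first iterate is a scaled sample cross-covariance matrix. Sharp operator norm bounds are known for sample covariances [KL17] and cross-covariances [CS26]. After our reduction (5) below, one could deduce our bound up to a constant from [CS26, Thm. 2.1], whose proof rests on generic chaining. We avoid this because the excess risk is a squared Frobenius norm, which can be treated one row at a time.

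The two probabilistic ideas we use are classical. Splitting a row into a chi-squared part and a conditionally Gaussian part is the first step of the Bartlett decomposition [Bar33]. The same split is used for a lower bound in [CS26, Lem. 4.2]. Our tail bound is a crude version of [LM00, Lem. 1], proven by the same method.

## 3 Scaling law for subspace denoising

We work in the model of [KH23, Sec. 5]. Let $1\le d<n$, and let $\mathbf U\in\mathbb R^{n\times d}$ have orthonormal columns $\mathbf u_1,\dots,\mathbf u_d$. A signal and its measurement are

$$
\mathbf x=\mathbf U\mathbf c,\qquad \mathbf y=\mathbf x+\mathbf z,
$$

where $\mathbf c\sim\mathcal N(0,\mathbf I_d)$ and $\mathbf z\sim\mathcal N(0,\sigma_z^2\mathbf I_n)$ are independent. The risk of a matrix $\mathbf W\in\mathbb R^{n\times n}$ is $R(\mathbf W)=\frac1d\,\mathbb E\|\mathbf W\mathbf y-\mathbf x\|_2^2$.

We write $\tau=1/(1+\sigma_z^2)$ and $\boldsymbol\Sigma=\mathbb E[\mathbf y\mathbf y^T]=\mathbf U\mathbf U^T+\sigma_z^2\mathbf I$. The matrix $\tau\boldsymbol\Sigma$ has $d$ eigenvalues equal to $1$ and $n-d$ eigenvalues equal to $\tau\sigma_z^2<1$. Our bound depends on the effective dimension

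$$
D=\operatorname{tr}\big((\tau\boldsymbol\Sigma)^2\big)=d+(n-d)(\tau\sigma_z^2)^2\le d+n\min\{\sigma_z^2,\sigma_z^4\}. \tag{1}
$$

**The optimal estimator and the excess risk.** Let $\mathbf W^*=\tau\mathbf U\mathbf U^T$. Since $\mathbf W^*\boldsymbol\Sigma=\mathbf U\mathbf U^T=\mathbb E[\mathbf x\mathbf y^T]$, the residual $\mathbf W^*\mathbf y-\mathbf x$ is uncorrelated with $\mathbf y$. Expanding the square therefore gives, for every $\mathbf W$,

$$
R(\mathbf W)=R(\mathbf W^*)+\frac1d\big\|(\mathbf W-\mathbf W^*)\boldsymbol\Sigma^{1/2}\big\|_F^2. \tag{2}
$$

In particular, $\mathbf W^*$ is optimal. Its risk $R(\mathbf W^*)=\sigma_z^2/(1+\sigma_z^2)$ is the error floor.

**The learned estimator.** Let $(\mathbf x_1,\mathbf y_1),\dots,(\mathbf x_N,\mathbf y_N)$ be independent copies of $(\mathbf x,\mathbf y)$. Gradient descent with stepsize $\eta$ produces the iterates

$$
\mathbf W^0=0,\qquad \mathbf W^{k+1}=\mathbf W^k-\eta\nabla\mathcal L(\mathbf W^k),\qquad\text{where}\quad \mathcal L(\mathbf W)=\sum_{i=1}^N\|\mathbf W\mathbf y_i-\mathbf x_i\|_2^2 .
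$$

**Theorem 1.** *Let $\eta=\tau/(2N)$ and $0<t\le N$. With probability at least $1-4de^{-2t}$,*

$$
R(\mathbf W^1)\le R(\mathbf W^*)+361\,\frac{\max\{D,t\}}{N}.
$$

We prove this in Appx. A. The choice $t=d$ yields the theorem of Klug and Heckel, as we verify in Appx. B.

**Corollary 1** ([KH23, Thm. 2]). *Let $\xi>0$, and suppose that $(d+n\sigma_z^2)\log n\le N\le\xi d/\sigma_z^2$ and $N\log N\le n$. Set $\gamma=(d+n\sigma_z^2)\log(n)/N$. There are a stepsize $\eta$ and a stopping time $k_{opt}$ such that, with probability at least*

$$
1-2e^{-N/8}-2e^{-N/18}-5n^{-9}-5e^{-d}-2e^{-n}-e^{-N}-2e^{-n/2},
$$

*we have, for a numerical constant $C$,*

$$
R(\mathbf W^{k_{opt}})\le(8+2\xi)R(\mathbf W^*)+C\Big(1+\frac{n\sigma_z^2}{d}\Big)\gamma\log n+C\xi\sqrt\gamma. \tag{3}
$$

**Discussion.** Klug and Heckel point out that their bound does not converge to the error floor, and suspect that this is caused by their analysis [KH23, Appx. E]. Theorem 1 confirms this. The rate $D/N$ is the right one for the first iterate: we show in Appx. C.2 that the average over training sets is exactly

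$$
\mathbb E\,R(\mathbf W^1)=R(\mathbf W^*)+\frac{D+\tau}{N}. \tag{4}
$$

The improvement does not hinge on our stepsize. After accounting for a factor of 2 in the gradient convention, the stepsize in [KH23] is ours divided by $1+\epsilon$, with $\epsilon^2$ of order $\gamma$. The resulting first iterate differs from $\mathbf W^*$ by $(\mathbf W^1-\mathbf W^*-\epsilon\mathbf W^*)/(1+\epsilon)$. By (2) and $\|\mathbf W^*\boldsymbol\Sigma^{1/2}\|_F^2=\tau d$, its excess risk is at most twice ours plus $2\epsilon^2$.

## 4 Conclusion

The scaling law for learned subspace denoising follows from the concentration of a sample mean. Analyzing this mean directly is shorter than analyzing the singular subspaces of the data, and gives a tighter bound.

**Limitations.** As in [KH23], the data are Gaussian and the stepsize depends on the noise variance. We have not optimized the constant. Equation (4) concerns the first iterate only, and later iterates can have smaller risk.

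**Future research.** It would be interesting to find an equally short argument that determines how much can be gained by taking more than one step.

## References

[Bar33] M. S. Bartlett. "On the Theory of Statistical Regression". *Proceedings of the Royal Society of Edinburgh* 53 (1933), pp. 260–283.

[CS26] J. Chen and D. Sanz-Alonso. "Concentration Inequalities for Sample Cross-Covariances". arXiv:2605.16733 (2026).

[GAH26] R. Ghane, D. Akhtiamov, and B. Hassibi. "Precise Performance of Linear Denoisers in the Proportional Regime". arXiv:2603.18483 (2026).

[KSS23] C. Kausik, K. Srivastava, and R. Sonthalia. "Double Descent and Overfitting under Noisy Inputs and Distribution Shift for Linear Denoisers". arXiv:2305.17297 (2023).

[KAH23] T. Klug, D. Atik, and R. Heckel. "Analyzing the Sample Complexity of Self-Supervised Image Reconstruction Methods". *Advances in Neural Information Processing Systems* (2023). arXiv:2305.19079.

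[KH23] T. Klug and R. Heckel. "Scaling Laws For Deep Learning Based Image Reconstruction". *International Conference on Learning Representations* (2023). arXiv:2209.13435.

[KL17] V. Koltchinskii and K. Lounici. "Concentration Inequalities and Moment Bounds for Sample Covariance Operators". *Bernoulli* 23 (2017), pp. 110–133.

[LM00] B. Laurent and P. Massart. "Adaptive Estimation of a Quadratic Functional by Model Selection". *The Annals of Statistics* 28.5 (2000), pp. 1302–1338.

## A Proof of Theorem 1: Risk bound for one step of gradient descent

We use the following tail bound, proven in Appx. C.1.

**Lemma 1.** *Let $Q$ be the squared norm of a centered Gaussian vector with covariance $\preceq\mathbf I$. If $t>0$ and $m\ge\max\{\mathbb EQ,t\}$, then $|Q-\mathbb EQ|\le9\sqrt{mt}$ with probability at least $1-2e^{-2t}$.*

**Splitting the excess risk.** Write $\mathbf x_i=\sum_{j=1}^d c_{ij}\mathbf u_j$. Since $\nabla\mathcal L(0)=-2\sum_i\mathbf x_i\mathbf y_i^T$, the first iterate is

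$$
\mathbf W^1=\frac\tau N\sum_{i=1}^N\mathbf x_i\mathbf y_i^T=\tau\sum_{j=1}^d\mathbf u_j\mathbf v_j^T,\qquad\text{where}\quad\mathbf v_j=\frac1N\sum_{i=1}^Nc_{ij}\mathbf y_i .
$$

Set $\mathbf A=\tau\boldsymbol\Sigma^{1/2}$. Because $\mathbf W^*=\tau\sum_j\mathbf u_j\mathbf u_j^T$ and the $\mathbf u_j$ are orthonormal, equation (2) becomes

$$
R(\mathbf W^1)-R(\mathbf W^*)=\frac1d\sum_{j=1}^d\|\mathbf A(\mathbf v_j-\mathbf u_j)\|_2^2. \tag{5}
$$

**Distribution of one term in equation (5).** Fix $j$. The vectors $\mathbf r_i=\mathbf y_i-c_{ij}\mathbf u_j=\sum_{\ell\ne j}c_{i\ell}\mathbf u_\ell+\mathbf z_i$ are iid $\mathcal N(0,\boldsymbol\Sigma-\mathbf u_j\mathbf u_j^T)$ and independent of $c_{1j},\dots,c_{Nj}$. Substituting $\mathbf y_i=c_{ij}\mathbf u_j+\mathbf r_i$ into $\mathbf v_j$ gives

$$
\mathbf A(\mathbf v_j-\mathbf u_j)=\frac{S-N}{N}\,\mathbf A\mathbf u_j+\frac{\sqrt S}{N}\,\mathbf g,
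\qquad S=\sum_{i=1}^Nc_{ij}^2,\qquad \mathbf g=\sum_{i=1}^N\frac{c_{ij}}{\sqrt S}\,\mathbf A\mathbf r_i . \tag{6}
$$

Here $\|\mathbf A\mathbf u_j\|_2^2=\tau\le1$, and $S$ is chi-squared with $N$ degrees of freedom. The squares of the weights $c_{ij}/\sqrt S$ sum to one. Conditionally on $c_{1j},\dots,c_{Nj}$, the vector $\mathbf g$ therefore has the distribution of $\mathbf A\mathbf r_1$. Hence $\mathbf g$ is a centered Gaussian vector, independent of $S$, with covariance

$$
\mathbf A(\boldsymbol\Sigma-\mathbf u_j\mathbf u_j^T)\mathbf A\preceq\mathbf A\boldsymbol\Sigma\mathbf A=(\tau\boldsymbol\Sigma)^2\preceq\mathbf I .
$$

The trace of this covariance is $\mathbb E\|\mathbf g\|_2^2=D-\tau$.

**Bound on one term in equation (5).** Let $M=\max\{D,t\}$. We apply Lemma 1 to $S$ with $m=N$, and to $\|\mathbf g\|_2^2$ with $m=M$. With probability at least $1-4e^{-2t}$,

$$
|S-N|\le9\sqrt{Nt}\qquad\text{and}\qquad\|\mathbf g\|_2^2\le10M .
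$$

On this event $S\le10N$, because $t\le N$. The triangle inequality in (6) then gives

$$
\|\mathbf A(\mathbf v_j-\mathbf u_j)\|_2\le9\sqrt{t/N}+10\sqrt{M/N}\le19\sqrt{M/N}.
$$

By a union bound, this holds for all $j=1,\dots,d$ with probability at least $1-4de^{-2t}$. Inserting it into (5) proves the theorem. ∎

## B Proof of Corollary 1: The bound of Klug and Heckel

The assumptions imply $N\ge d$. This is trivial for $d=1$, and for $d\ge2$ we have $n\ge3$ and thus $N\ge d\log n\ge d$.

We may therefore apply Theorem 1 with $t=d$. The failure probability is at most $4de^{-2d}\le2e^{-d}$, which is less than the term $5e^{-d}$ allowed in the corollary. Using $d\le D\le d+n\sigma_z^2$ from (1) and $\log n\ge\log2$, we obtain

$$
R(\mathbf W^1)\le R(\mathbf W^*)+361\,\frac{d+n\sigma_z^2}{N}\le R(\mathbf W^*)+\frac{361}{(\log2)^2}\,\gamma\log n .
$$

This is at most the right-hand side of (3) with $C=752$. Hence (3) holds with $k_{opt}=1$. On the same event it also holds for any stopping time that minimizes the risk along the iterates. ∎

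## C Auxiliary proofs

### C.1 Proof of Lemma 1

After diagonalizing the covariance, we may write $Q=\sum_\ell a_\ell\zeta_\ell^2$, where the $\zeta_\ell$ are independent standard Gaussians, $0\le a_\ell\le1$, and $\sum_\ell a_\ell=\mathbb EQ\le m$. For $|s|\le1/2$, we have $\mathbb E\,e^{s\zeta_\ell^2/2}=(1-s)^{-1/2}$ and $-s-\log(1-s)=\sum_{p\ge2}s^p/p\le s^2$. Thus, for $|\theta|\le1/4$,

$$
\log\mathbb E\,e^{\theta(Q-\mathbb EQ)}=\frac12\sum_\ell\big(-2\theta a_\ell-\log(1-2\theta a_\ell)\big)\le2\theta^2\sum_\ell a_\ell^2\le2\theta^2m .
$$

Take $\theta=\pm\frac14\sqrt{t/m}$, which is allowed because $t\le m$. By Markov's inequality, each of the two events $\pm(Q-\mathbb EQ)>9\sqrt{mt}$ has probability at most $\exp(t/8-9t/4)\le e^{-2t}$. ∎

### C.2 Proof of equation (4)

In (6), the vector $\mathbf g$ is centered and independent of $S$, so the cross term in the squared norm has mean zero. With $\mathbb ES=N$ and $\operatorname{Var}(S)=2N$, we get

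$$
\mathbb E\|\mathbf A(\mathbf v_j-\mathbf u_j)\|_2^2=\frac{2\tau}{N}+\frac{D-\tau}{N}=\frac{D+\tau}{N}.
$$

Averaging over $j$ in (5) gives (4). ∎
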